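# Short proofs of two limit theorems for the $L_1$-test statistic of homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_n$ be the $L_1$ distance, on a finite partition, between the empirical distributions of two independent samples of size $n$ from the same law. Biau and Györfi found the large deviation rate of $T_n$ and showed that $T_n$ is asymptotically normal, provided that the number of cells is $o(n)$ and the largest cell probability tends to zero. We give short, elementary proofs of both theorems under the same conditions. The rate follows from Markov's inequality and one binomial probability. The normal limit follows from Lyapunov's theorem and the fact that one observation changes $nT_n$ by at most one. The proofs need neither the Gärtner-Ellis theorem, nor partial Fourier inversion, nor Berry-Esseen bounds.

*AMS Classification:* 62G10, 60F05, 60F10.

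*Key words and phrases:* two-sample problem, partitions, large deviations, central limit theorem, de-Poissonization.

## 1 Introduction

Let $X_1,\ldots,X_n$ and $X'_1,\ldots,X'_n$ be two independent i.i.d. samples in $\mathbb R^d$, with laws $\mu$ and $\mu'$ and empirical measures $\mu_n$ and $\mu'_n$. The problem of homogeneity is to decide from these data whether

$$\mathcal H_0:\ \mu=\mu'$$

holds. Given a partition $\mathcal P_n=\{A_{n1},\ldots,A_{nm_n}\}$ of $\mathbb R^d$ into Borel sets, Biau and Györfi [5] proposed to reject $\mathcal H_0$ for large values of

$$T_n=\sum_{j=1}^{m_n}|\mu_n(A_{nj})-\mu'_n(A_{nj})|.$$

Their paper has two theorems, a large deviation limit and a central limit theorem. Both hold under $\mathcal H_0$ when $m_n/n\to0$ and $\max_j\mu(A_{nj})\to0$.

The large deviation limit is obtained in [5] from the Gärtner-Ellis theorem. The central limit theorem, which is the harder result, is obtained by the method of Beirlant, Györfi and Lugosi [3]: the sample sizes are made Poisson, and one returns to fixed sizes by Bartlett's [1] partial inversion of characteristic functions. This return, presented in [5] as a sketch, requires a passage to the limit in a double integral over an expanding domain. The moment estimates rest on a Rosenthal inequality for Poissonized sums and on a Berry-Esseen type theorem of Sweeting [15]. Partial inversion has been the usual tool for $L_1$ statistics; see Beirlant and Mason [4], Giné, Mason and Zaitsev [7], and Gretton and Györfi [8].

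There is another way to return to fixed sizes. A joint limit theorem implies a conditional one if the conditional laws depend regularly enough on the conditioning value. Steck [14] and Sweeting [16] assume equicontinuity for this purpose, while Nerman [12] and Janson [10] assume stochastic monotonicity. Morris [11] applied conditional limit theory to multinomial sums, and Plunkett and Park [13] applied Steck's theorem to a quadratic two-sample statistic.

In this note we reprove both theorems of [5], with the same hypotheses and constants. The main point is that, for $T_n$, the principle just described reduces to one displayed inequality, so that no conditional limit theorem has to be quoted. The only moments of the Poisson law that we need are the second and the fourth. For the large deviations, two explicit finite-sample bounds replace the limiting generating function and its Legendre transform. We keep from [5] the union bound in the first proof and, in the second, the Poissonized statistic, the separation of the light cells and the use of Lyapunov's theorem. No result of [5] is assumed.

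Section 2 deals with large deviations. Section 3 establishes asymptotic normality, and ends by showing that, under the same conditions, one term can be deleted from the threshold of the asymptotic test of [5].

## 2 Large deviation properties

The one-sample counterpart of $T_n$ is the statistic

$$L_n=\sum_{j=1}^{m_n}|\mu_n(A_{nj})-\mu(A_{nj})|$$

of Györfi and van der Meulen [9]. Beirlant, Devroye, Györfi and Vajda [2] derived its large deviation rate from Sanov's theorem, under the conditions

$$\lim_{n\to\infty}\frac{m_n}{n}=0\tag{1}$$

and

$$\lim_{n\to\infty}\ \max_{1\le j\le m_n}\mu(A_{nj})=0.\tag{2}$$

(Condition (2) forces $m_n\to\infty$.) For two samples, the result reads as follows.

**Theorem 1** (Biau and Györfi [5]) *If $\mathcal H_0$, (1) and (2) hold and $0<\varepsilon<2$, then*

$$\lim_{n\to\infty}\frac1n\ln\mathbf P\{T_n>\varepsilon\}=-g_T(\varepsilon),$$

*with*

$$g_T(\varepsilon)=(1+\varepsilon/2)\ln(1+\varepsilon/2)+(1-\varepsilon/2)\ln(1-\varepsilon/2).$$

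The upper bound below is the Chernoff bound of [5], written as a product so that nothing has to be optimized. The lower bound retains a single value of the counts, as in the method of types (Csiszár [6]).

**Proof.** Put $\theta=\varepsilon/2$. For a function $f:\mathbb R^d\to\{-1,1\}$ that is constant on each cell, let

$$S(f)=\sum_{i=1}^n\big(f(X_i)-f(X'_i)\big),\qquad \Lambda(f)=\prod_{i=1}^n\big(1+\theta f(X_i)\big)\big(1-\theta f(X'_i)\big).$$

There are at most $2^{m_n}$ such functions, and $nT_n=\max_fS(f)$. By independence and $\mathcal H_0$,

$$\mathbf E\{\Lambda(f)\}=\Big(1-\theta^2\big(\mathbf E\{f(X_1)\}\big)^2\Big)^n\le1.$$

The $2n$ signs $f(X_i)$, $-f(X'_i)$ add up to $S(f)$, so $n+S(f)/2$ of them are positive, and

$$\Lambda(f)=(1+\theta)^{n+S(f)/2}(1-\theta)^{n-S(f)/2}.$$

This expression increases with $S(f)$ and equals $e^{ng_T(\varepsilon)}$ at $S(f)=n\varepsilon$. Markov's inequality and the union bound therefore give

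$$\mathbf P\{T_n>\varepsilon\}\le2^{m_n}e^{-ng_T(\varepsilon)}.\tag{3}$$

In view of (1), this proves the upper bound.

For the lower bound, collect cells one at a time until their union $B_n$ first has probability $q_n\ge1/2$. By (2), $q_n\to1/2$. Let $k_n=\lfloor n(1+\theta)/2\rfloor+1$, so that $k_n\le n$. Suppose that $B_n$ receives exactly $k_n$ points of the first sample and $n-k_n$ points of the second. Taking $f=1$ on $B_n$ and $f=-1$ elsewhere, we then have $nT_n\ge S(f)=4k_n-2n>n\varepsilon$. Hence

$$\mathbf P\{T_n>\varepsilon\}\ge\binom n{k_n}^2\big(q_n(1-q_n)\big)^n.$$

Since $k_n/n\to(1+\theta)/2$, Stirling's formula shows that $n^{-1}\ln\binom n{k_n}\to\ln2-g_T(\varepsilon)/2$. As $q_n(1-q_n)\to1/4$, the right-hand side is $e^{-n(g_T(\varepsilon)+o(1))}$. ■

**Remark 1.** Under $\mathcal H_0$, inequality (3) holds for every $n$, every $\mu$ and every finite partition. It is the bound that controls the first kind error of the distribution-free test in [5, Corollary 1].

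## 3 Asymptotic normality

For one sample, Beirlant, Györfi and Lugosi [3] showed that $\sqrt n(L_n-\mathbf E\{L_n\})$ has a centered normal limit with variance $1-2/\pi$ under (1) and (2). For two samples the variance doubles.

**Theorem 2** (Biau and Györfi [5]) *If $\mathcal H_0$, (1) and (2) hold, then*

$$\sqrt n\,(T_n-C_n)/\sigma\xrightarrow{\mathcal D}\mathcal N(0,1),$$

*where $\sigma^2=2(1-2/\pi)$ and the constants $C_n$, which depend on $\mu$ and $\mathcal P_n$, are given by (4) below.*

We work under $\mathcal H_0$ and write $p_j=\mu(A_{nj})$, omitting the index $n$ from quantities attached to a cell. Cells with $p_j=0$ are a.s. empty, and we leave them out of all sums.

Extend the two samples to independent infinite i.i.d. sequences. Let $N_n$ and $N'_n$ be Poisson$(n)$ variables, independent of each other and of both sequences, and set

$$U_j=\#\{i\le N_n:X_i\in A_{nj}\},\qquad U'_j=\#\{i\le N'_n:X'_i\in A_{nj}\}.$$

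By the splitting property of the Poisson law, all these counts are independent, and $U_j$ and $U'_j$ are Poisson$(np_j)$. As in [5], define

$$\tilde T_n=\frac1n\sum_j|U_j-U'_j|,\qquad C_n=\mathbf E\{\tilde T_n\}.\tag{4}$$

Adding or deleting one observation alters one count by one, so

$$|nT_n-n\tilde T_n|\le|N_n-n|+|N'_n-n|.\tag{5}$$

The right-hand side is of order $\sqrt n$, like the fluctuations of $nT_n$, and cannot be neglected. However, it is independent of $T_n$. We may therefore condition it to be at most $\delta\sqrt n$ without changing the law of $T_n$. Unlike the event $\{N_n=N'_n=n\}$ used in [5], this event has a probability that stays away from zero, so ordinary weak convergence suffices to handle it. The next proposition records the argument, which is an elementary instance of the principle behind [12, 14, 16].

**Proposition 1** *Let $W_n$, $\tilde W_n$ and $R_n$ be real random variables such that*

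*(a) $|W_n-\tilde W_n|\le R_n$;*

*(b) $W_n$ and $R_n$ are independent;*

*(c) $(\tilde W_n,R_n)\xrightarrow{\mathcal D}(W,R)$, where $W$ and $R$ are independent, have continuous distribution functions, and $\mathbf P\{R\le\delta\}>0$ for all $\delta>0$.*

*Then $W_n\xrightarrow{\mathcal D}W$.*

**Proof.** Fix $x\in\mathbb R$ and $\delta>0$. For large $n$ we have $\mathbf P\{R_n\le\delta\}>0$ by (c), and then $\mathbf P\{W_n\le x\}=\mathbf P\{W_n\le x\mid R_n\le\delta\}$ by (b). Thus, by (a),

$$\mathbf P\{\tilde W_n\le x-\delta\mid R_n\le\delta\}\le\mathbf P\{W_n\le x\}\le\mathbf P\{\tilde W_n\le x+\delta\mid R_n\le\delta\}.$$

By (c), the outer terms tend to $\mathbf P\{W\le x-\delta\}$ and $\mathbf P\{W\le x+\delta\}$. Now let $\delta\downarrow0$. ■

**Proof of Theorem 2.** Put

$$W_n=\sqrt n(T_n-C_n),\quad\tilde W_n=\sqrt n(\tilde T_n-C_n),\quad V_n=\frac{N_n-n}{\sqrt n},\quad V'_n=\frac{N'_n-n}{\sqrt n},$$

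and $R_n=|V_n|+|V'_n|$. Condition (a) of Proposition 1 is (5). Condition (b) holds because $W_n$ is a function of the observations and $R_n$ is a function of $(N_n,N'_n)$. Let $Z_0,Z,Z'$ be independent standard normal variables. Condition (c), with $W=\sigma Z_0$ and $R=|Z|+|Z'|$, will follow by continuous mapping from

$$(\tilde W_n,V_n,V'_n)\xrightarrow{\mathcal D}(\sigma Z_0,Z,Z').\tag{6}$$

We prove (6) by the Cramér-Wold device. Fix real numbers $a,b,c$ with $|a|+|b|+|c|=1$, and let

$$h(y,y')=a|y-y'|+by+cy'.$$

For $s>0$ and independent Poisson$(s)$ variables $U,U'$, write

$$Y_s=\frac{U-s}{\sqrt s},\qquad Y'_s=\frac{U'-s}{\sqrt s},\qquad H_s=h(Y_s,Y'_s).$$

Let $\xi_j$ be the variable $H_s-\mathbf E\{H_s\}$ formed with $s=np_j$ and $(U,U')=(U_j,U'_j)$. The $\xi_j$ are independent and centered, and

$$a\tilde W_n+bV_n+cV'_n=\sum_j\sqrt{p_j}\,\xi_j.\tag{7}$$

We have $|h(y,y')|\le|y|+|y'|$, $\mathbf E\{Y_s^2\}=1$ and $\mathbf E\{Y_s^4\}=3+1/s$, so that

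$$\mathbf E\{H_s^2\}\le4,\qquad\mathbf E\{H_s^4\}\le16\,(3+1/s).\tag{8}$$

As $s\to\infty$, the normal approximation of the Poisson law gives $H_s\xrightarrow{\mathcal D}h(Z,Z')$. By (8), the family $(H_s^2)_{s\ge1}$ is uniformly integrable, and so

$$\mathbf{Var}\{H_s\}\to v:=\mathbf{Var}\{h(Z,Z')\}=a^2\sigma^2+b^2+c^2\in(0,1].$$

Here we used that $\mathbf{Var}|Z-Z'|=\sigma^2$, and that $|Z-Z'|$ is uncorrelated with $Z$ and $Z'$ by the symmetry $(Z,Z')\mapsto(-Z,-Z')$.

For any $s_0>0$, the cells with $np_j\le s_0$ have total probability at most $s_0m_n/n$. Hence

$$\Big|\sum_jp_j\mathbf{Var}\{\xi_j\}-v\Big|\le\frac{4s_0m_n}{n}+\sup_{s>s_0}\big|\mathbf{Var}\{H_s\}-v\big|.$$

Letting $n\to\infty$ and then $s_0\to\infty$, we see from (1) that the variance of the sum (7) tends to $v$. Finally, centering multiplies a fourth moment by at most 16, so (8) and (2) give

$$\sum_jp_j^2\,\mathbf E\{\xi_j^4\}\le256\sum_jp_j^2\Big(3+\frac1{np_j}\Big)\le256\Big(3\max_jp_j+\frac1n\Big)\to0.$$

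By Lyapunov's theorem, the sum (7) converges in distribution to $\mathcal N(0,v)$, which is the law of $a\sigma Z_0+bZ+cZ'$. This proves (6), and Proposition 1 yields $W_n\xrightarrow{\mathcal D}\sigma Z_0$. ■

Both theorems are now proved. We close with two complements.

**Remark 2.** In Theorem 2 one may center at $\mathbf E\{T_n\}$ instead of $C_n$. Indeed, (a) and (b) give

$$\mathbf E\{W_n^2\}\,\mathbf P\{R_n\le1\}=\mathbf E\{W_n^2\mathbf 1_{[R_n\le1]}\}\le2\,\mathbf E\{\tilde W_n^2\}+2\le10,$$

where the last step uses (7) and (8) with $a=1$ and $b=c=0$. Since $\mathbf P\{R_n\le1\}$ has a positive limit, $(W_n)$ is bounded in $L_2$. Theorem 2 then implies that $\sqrt n(\mathbf E\{T_n\}-C_n)=\mathbf E\{W_n\}\to0$.

To turn Theorem 2 into a test, one needs a bound on $C_n$ that does not involve $\mu$. The bound in [5, Corollary 2] contains a term $C^*m_n/n$, where $C^*$ is a Berry-Esseen constant. This term can be omitted.

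**Corollary 1** *Let $0<\alpha<1$, and let $\Phi$ be the standard normal distribution function. If $\mathcal H_0$, (1) and (2) hold, then*

$$\limsup_{n\to\infty}\mathbf P\left\{T_n>\frac2{\sqrt\pi}\sqrt{\frac{m_n}n}+\frac\sigma{\sqrt n}\,\Phi^{-1}(1-\alpha)\right\}\le\alpha.$$

**Proof.** By Lemma 1 below and the Cauchy-Schwarz inequality,

$$C_n\le\frac2{\sqrt{\pi n}}\sum_j\sqrt{p_j}\le\frac2{\sqrt\pi}\sqrt{\frac{m_n}n}.$$

The probability in the statement is thus at most $\mathbf P\{\sqrt n(T_n-C_n)/\sigma>\Phi^{-1}(1-\alpha)\}$, which tends to $\alpha$ by Theorem 2. ■

**Lemma 1** *For independent Poisson$(s)$ variables $U$ and $U'$, one has $\mathbf E|U-U'|\le2\sqrt{s/\pi}$.*

**Proof.** For every real $t$,

$$\mathbf E\{\cos(t(U-U'))\}=e^{-2s(1-\cos t)}\ge e^{-st^2}=\mathbf E\{\cos(t\sqrt{2s}\,Z)\}.$$

The classical identity $|x|=\frac2\pi\int_0^\infty t^{-2}(1-\cos tx)\,\mathrm dt$ and Tonelli's theorem now give $\mathbf E|U-U'|\le\sqrt{2s}\,\mathbf E|Z|=2\sqrt{s/\pi}$. ■
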